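# A square-root law for radial functionals on Korobov spaces and Fourier Functional Networks with polynomially bounded weights

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network; Approximation theory; Korobov space; Maxout network; Depth separation; Oscillatory integral

## Abstract

A Fourier Functional Network outputs a linear combination of truncated minima of affine functions of the Fourier coefficients of its input. Liu, Liu, Zhou, and Zhou proved sub-algebraic rates of approximation by these networks for Hölder functionals on Korobov balls. We study how far the rates can be improved for the single functional $F_*(f)=\max\{0,\frac14-\|f\|_{L_2}^2\}$.

Suppose that the network has $M$ parameters, of magnitude polynomial in $M$. On an analytic Korobov space in fixed dimension, with exponent of convergence $p$, the optimal error is $\exp(-\Theta((\log M)^{2p/(2p+1)}))$. The earlier construction gives the exponent $p/(p+1)$. For finite smoothness, the error is at least a negative power of $\log M$. When the minima are as narrow as in the earlier construction, we prove lower bounds with no condition on the weights, and the exponent $p/(p+1)$ is optimal. One extra ReLU at the output, by contrast, gives an algebraic rate. The main tool is a bound for quadratic oscillatory integrals over polytopes in terms of the number of facets.

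## 1. Introduction

Neural networks are now widely used on inputs that are functions, and the size needed to approximate a nonlinear functional is a basic theoretical question. Rates for general continuous functionals were obtained by Mhaskar and Hahm (1997) and by Song, Fan, Chen, and Zhou (2023).

Liu, Liu, Zhou, and Zhou (2025) introduced Fourier Functional Networks. In these networks a Fourier neural operator extracts Fourier coefficients, and a deep convolutional neural network (DCNN) computes minima. With $\sigma(t)=\max\{0,t\}$, the output has the form
$$\Phi(f)=\sum_{j=1}^{\mathcal M}\zeta_j\,\sigma\Big(\min_{1\le i\le k}\ell_{ij}(f)\Big),\tag{1}$$
where the $\ell_{ij}$ are real affine functionals. For functionals of Hölder order $\lambda$ and networks with $M$ parameters, they proved the rates
$$O\Big(\big(\log M/\log\log M\big)^{-\lambda/p}\Big)\quad\text{and}\quad O\Big(\exp\big(-c(\log M)^{p/(p+1)}\big)\Big)\tag{2}$$
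on Korobov balls with polynomial and exponential weights, respectively. In each case $p$ is determined by the weights.

Lower bounds for whole smoothness classes of functionals, and for hard functionals selected from these classes, are known (Jiao, 2026; Lanthaler, 2024; Lanthaler & Stuart, 2023; Liu & Shen, 2026). They rest on entropy or pseudo-dimension, and they apply to deep ReLU networks as well. They therefore leave open whether (1) is efficient for simple functionals that a small ReLU network can approximate.

That is a question of depth separation. Explicit Lipschitz functions, including radial ones, are hard for one hidden layer of ridge functions and easy for two hidden layers (Daniely, 2017; Eldan & Shamir, 2016; Safran & Shamir, 2017). Those proofs use the fact that each unit depends on one linear form. The network (1) is instead a shallow maxout network (Goodfellow et al., 2013). Each unit may depend on all coordinates and may have exponentially many affine pieces. The separations of Telgarsky (2016) and Safran (2026) reach deeper networks, but a lower bound valid for two hidden ReLU layers cannot detect a target that is easy for them. To our knowledge, no superpolynomial lower bound was known for (1), with minima of arbitrary width, against a Lipschitz target of this kind.

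In this paper we prove such a bound for polynomially bounded weights, together with a matching construction. In dimension $D$ and at accuracy $\epsilon\le D^{-5}$, the radial function $\sigma(\frac14-|y|^2)$ costs $\epsilon^{-\Theta(\sqrt D)}$ parameters. On analytic Korobov spaces, this means that $p$ in the second rate of (2) can be replaced by $2p$ for $F_*$, and by nothing larger. The gain is available only through wide minima. The situation resembles the size $2^{\Theta(\sqrt D)}$ of depth-three circuits for parity (Håstad, 1986). Our construction borrows the splitting into $\sqrt D$ blocks from that setting, while the lower bound is geometric.

Section 2 gives the definitions, Section 3 states the main results, and Section 4 proves them. Two elementary proofs are placed in the Appendix.

## 2. Definitions

### 2.1. Korobov space

Let $1\ge a_1\ge a_2\ge\dots>0$ and $b_1,b_2,\ldots>0$. For $h\in\mathbb Z^d$, define
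$$\omega_\alpha(h)=\prod_{l:\,h_l\ne0}\frac{|h_l|^\alpha}{a_l}\quad(1<\alpha<\infty),\qquad \omega_\infty(h)=\prod_{l=1}^d\omega^{|h_l|^{b_l}/a_l}\quad(\omega>1).$$
These are the polynomial case and the exponential case. The unit ball of the Korobov space of complex-valued periodic functions is
$$B=\Big\{f\in L_2(\mathbb T^d):\ \sum_h\omega_\alpha(h)|\hat f(h)|^2\le1\Big\}.$$

Order the frequencies by increasing weight, starting with $h=0$ and breaking ties arbitrarily. Let $y_1,y_2,\dots$ be the real and imaginary parts of the corresponding Fourier coefficients. Then $\|f\|^2:=\|f\|_{L_2}^2=\sum_jy_j^2$, and $B$ is the ellipsoid
$$B=\Big\{\sum_j y_j^2/\mu_j^2\le1\Big\},\qquad 1=\mu_1\ge\mu_2\ge\cdots,\tag{3}$$
where each number $\omega_\alpha(h)^{-1/2}$ is listed twice. In particular, $\sum_{j>D}y_j^2\le\mu_{D+1}^2$ on $B$. We write $\|F\|_B=\sup_{f\in B}|F(f)|$.

### 2.2. Fourier Functional Network

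**Definition 1** (Liu et al., 2025, Definition 4). Let $n,\mathcal M\in\mathbb N$, $k=4n^2+2n$ and $\mathbf F_n(f)=(y_1,\dots,y_{2n})$. A Fourier Functional Network is a functional
$$\Phi=\sum_{j=1}^{\mathcal M}\zeta_j\Phi^{(j)},\qquad \Phi^{(j)}(f)=\Gamma\,\sigma\big(W_j\mathbf F_n(f)+\mathbf b_j\big).$$
Here $\zeta_j\in\mathbb R$, $\mathbf b_j\in\mathbb R^k$, the matrix $W_j\in\mathbb R^{k\times2n}$ has at most $8n^2$ nonzero entries, and $\Gamma$ returns the minimum of its $k$ inputs.

In that paper, the linear map $\mathbf F_n$ is realized by a Fourier neural operator. The minimum is realized on $[-1,1]^k$ by a DCNN with $O(\log k)$ parameters. In our constructions all inputs of $\Gamma$ lie in $[0,1]$. Since $\sigma$ commutes with minima, $\Phi$ has the form (1).

We call $k(\Phi)=k$ the *width*, and write $M(\Phi)$ for the number of possibly nonzero parameters. About this count we use only that
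$$\max\{k,\mathcal M\}\le M(\Phi)\le C_0\,k\mathcal M$$
with an absolute constant $C_0$. This holds whether or not the $W_j$ are shared. The *mass* of the network is
$$V(\Phi)=\sum_j|\zeta_j|\,\|\Phi^{(j)}\|_B.$$

**Definition 2.** For $1\le\beta\le\infty$, let
$$E_\beta(F;M,K)=\inf\big\{\|F-\Phi\|_B:\ M(\Phi)\le M,\ k(\Phi)\le K,\ V(\Phi)\le M^\beta\big\}.$$
The value $\beta=\infty$ means that the mass is unrestricted. When the width is unrestricted, we write $E_\beta(F;M)=E_\beta(F;M,M)$.

**Remark 1.** If $M(\Phi)\le M$ and all entries of $\zeta_j,W_j,\mathbf b_j$ are at most $M^\gamma$ in modulus, then $V(\Phi)\le M^{2\gamma+2}$. So finite $\beta$ covers polynomially bounded weights. The networks behind (2) have width $O(\log^2M)$, and their mass is at most $\mathcal M$ when $|F|\le1$.

### 2.3. Radial functionals

We call $F$ *radial of order* $\lambda\in(0,1]$ if $F(f)=\phi(\|f\|^2)$ on $B$, where $\phi:[0,1]\to[-1,1]$ and $|\phi(t)-\phi(t')|\le|t-t'|^\lambda$. Our example is
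$$F_*(f)=\sigma\big(\tfrac14-\|f\|^2\big).$$
It is radial of order 1. It is also 1-Lipschitz on all of $L_2(\mathbb T^d)$, so (2) applies to it. The following proposition, proved in the Appendix, shows that it is easy for a slightly larger architecture.

**Proposition 1.** *On every Korobov ball there are Fourier Functional Networks $\Phi_M$, of size and mass at most $M$, such that $\|F_*-\sigma(\Phi_M)\|_B=O(M^{-1/4})$. The functional $\sigma(\Phi_M)$ is a ReLU network with two hidden layers in the coordinates $y_j$.*

## 3. Main results

Our main tool is the following estimate. Here $|P|$ denotes volume.

**Lemma 1.** *Let $P\subset\mathbb R^D$ be a $D$-dimensional convex polytope with at most $k$ facets. Let $R\ge1$ and $\tau=144DR^4$. Then, for every integer $m\ge0$,*
$$\Big|\int_Pe^{i\tau|z|^2}dz\Big|\le R^{-m}|P|+k^mR^{-D}.$$

It leads to a trade-off between width and mass that holds for any number of terms.

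**Theorem 1.** *Let $D\in\mathbb N$, $R\ge2$ and $\epsilon=\big(\mu_{D+1}/(576D^2R^4)\big)^2$. If a Fourier Functional Network of width $k$ satisfies $\|F_*-\Phi\|_B\le\epsilon$, then*
$$V(\Phi)\ge\frac{\epsilon}{R}\exp\Big(\frac{D\log^2R}{\log((k+2D)R)}\Big).$$

When $R$ is large compared with the width, no information about the mass is needed.

**Theorem 2.** *Let $\Phi$ be a Fourier Functional Network with $\mathcal M$ terms, width $k$ and arbitrary real parameters. For all integers $D\ge360$ and $R\ge\max\{320Dk^2,\mathcal M^{40/D}\}$,*
$$\|F_*-\Phi\|_B\ge\mu_{D+1}^2R^{-16}.$$

The next theorem gives the construction in the opposite direction.

**Theorem 3.** *Let $F$ be radial of order $\lambda$, and let $m,r,N\in\mathbb N$. There is a Fourier Functional Network with*
$$k(\Phi)\le24(mr)^2(3N)^{2r-2},\qquad \max\{M(\Phi),V(\Phi)\}\le C(mr)^2(4N)^{m+2r},$$
*where $C$ is absolute, such that*
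$$\|F-\Phi\|_B\le\big(\mu_{mr+1}^2+4\sqrt m/N\big)^\lambda.$$

To obtain rates we need the decay of the semi-axes. The following facts are standard (Dick, Kritzer, Pillichshammer, & Woźniakowski, 2014; Novak, Sloan, & Woźniakowski, 2004), and a proof is included in the Appendix.

**Lemma 2.** ***Polynomial case:*** *We have $\mu_j^2\ge a_1j^{-\alpha}$. Suppose that $s_a=\inf\{s>0:\sum_la_l^s<\infty\}$ is finite, and let $p^*=2\max\{s_a,1/\alpha\}$. Then, for each $p>p^*$, we have $\mu_j\le Cj^{-1/p}$ with $C$ independent of $d$.*

***Exponential case:*** *With $p=(\sum_{l\le d}1/b_l)^{-1}$, we have $\log(1/\mu_j)\asymp j^p$ for $j\ge3$. The constants depend on the space.*

**Theorem 4 (Polynomial Case).** *Let $1<\alpha<\infty$ and $1\le\beta<\infty$. For all large $M$ and all $K\ge1$,*
$$E_\beta(F_*;M)\ge c(\log M)^{-2\alpha-8},\qquad E_\infty(F_*;M,K)\ge cK^{-32}(\log M)^{-\alpha-16}.$$
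*If $s_a<\infty$, $p>p^*$ and $F$ is radial of order $\lambda$, then for all large $M$,*
$$E_\beta(F;M)\le C(\log M)^{-4\lambda/p}.$$
*The constants and the thresholds for $M$ are independent of $d$ and $K$.*

**Theorem 5 (Exponential Case).** *Let $\alpha=\infty$, fix $d$, and let $p=(\sum_{l\le d}1/b_l)^{-1}$ and $1\le\beta<\infty$. For all large $M$ and all $K$ with $\log^2M\le K\le M$,*
$$\log\frac1{E_\beta(F_*;M,K)}\asymp\max\Big\{(\log M)^{\frac p{p+1}},\ (\log M\,\log K)^{\frac p{2p+1}}\Big\}.\tag{4}$$
*The constants depend only on the space and on $\beta$. In particular,*
$$E_\beta(F_*;M)=\exp\Big(-\Theta\big((\log M)^{2p/(2p+1)}\big)\Big).$$
*If in addition $\log K\le(\log M)^{p/(p+1)}$, then (4) also holds for $\beta=\infty$. The upper bound on the error holds for every radial functional of order $\lambda$, with a constant depending also on $\lambda$.*

**Remark 2.** Liu et al. (2025) state the second rate in (2) with the infimum of $p$ over $d$, but their proof also gives it with the $p$ of Theorem 5. Thus, at the widths they use, the exponent $p/(p+1)$ is already optimal for $F_*$, whatever the weights.

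In the polynomial case with $s_a\le1/\alpha$ and finite $\beta$, the best exponent of $1/\log M$ for $F_*$ lies between $2\alpha$ and $2\alpha+8$. The rate (2) gives any exponent below $\alpha/2$. One factor 2 of the gain comes from wide minima, and the other from the quadratic truncation error.

In finite dimension we obtain the following depth separation.

**Corollary 1.** *Let $S(D,\epsilon)$ be the least integer $S$ for which some maxout network $\sum_{j\le S}\zeta_j\max_{i\le S}(w_{ij}\cdot y+c_{ij})$, with all parameters at most $S$ in modulus, approximates $\sigma(\frac14-|y|^2)$ uniformly within $\epsilon$ on the unit ball of $\mathbb R^{D+1}$. For all large $D$ and all $0<\epsilon\le D^{-5}$,*
$$\log S(D,\epsilon)\asymp\sqrt D\,\log(1/\epsilon),$$
*with absolute constants.*

**Remark 3.** We do not determine the exact exponent in the polynomial case. We also do not know whether (4) holds for wide minima with unrestricted mass. All the lower bounds concern linear features, as in Definition 1. They do not cover a Fourier neural operator that acts nonlinearly on $B$.

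## 4. Proof of main results

Throughout, $Q=[-\frac12,\frac12]^D$, and $\kappa_q$ is the volume of the unit ball of $\mathbb R^q$. For a convex set $G$ of dimension $q$, we write $|G|$ for its $q$-dimensional volume, which is 1 if $q=0$.

Suppose that $G$ is compact and contains a segment of length $\delta$. Let $\pi$ be the orthogonal projection along this segment. Then
$$|\pi G|\le q|G|/\delta.\tag{5}$$
Indeed, the chord length is a concave function on $\pi G$, so it dominates a cone of height $\delta$. For the unit ball, (5) gives $\kappa_{q-1}\le q\kappa_q/2$.

### 4.1. Reduction to an oscillating function

We first superpose slices of $F_*$ to form an oscillating radial function. A similar reduction was used by Safran and Shamir (2017).

**Lemma 3.** *Let $\tau\ge12$ and $\epsilon=(\mu_{D+1}/(4D\tau))^2$. Suppose that $\Phi$ has the form (1) and $\|F_*-\Phi\|_B\le\epsilon$. Then there is a function $\Psi=\sum_{j\le J}c_jg_j$, where $c_j\in\mathbb C$ and each $g_j$ is $\sigma$ of a minimum of $k$ affine functions on $\mathbb R^D$, such that*
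$$\sup_{z\in Q}\big|\Psi(z)-e^{-i\tau|z|^2}\big|\le\frac14,\qquad J\le\frac{D\tau\mathcal M}2,\qquad \sum_j|c_j|\sup_Qg_j\le\frac{V(\Phi)}{8\epsilon}.$$

**Proof.** Let $h$ be the piecewise linear interpolant of $e^{-i\tau u}$ on $[0,D/4]$ with $\lceil\tau D/4\rceil$ equal intervals. Its error is at most $1/8$, and its slopes have modulus at most $\tau$.

The function $h(u)-h(D/4)$ is a combination of the functions $\sigma(t-u)$, with $t$ a positive knot and coefficients of modulus at most $2\tau$. On $[0,D/4]$ we also have $1=\tau\sigma(D/4+1/\tau-u)-\tau\sigma(D/4-u)$. Hence
$$h(u)=\sum_l\gamma_l\,\sigma(t_l-u),\qquad 0\le t_l\le D/2,\quad|\gamma_l|\le2\tau,$$
with at most $\tau D/4+3\le\tau D/2$ terms.

Put $\rho^2=\mu_{D+1}^2/(2D)$. For $0\le t\le D/2$ and $z\in Q$, let $f_{t,z}$ have the coordinates
$$y_1=\sqrt{\tfrac14-\rho^2t},\qquad(y_2,\dots,y_{D+1})=\rho z,$$
and all other coordinates zero. The sum in (3) is at most $\frac14+\frac18$, so $f_{t,z}\in B$. Moreover, $F_*(f_{t,z})=\rho^2\sigma(t-|z|^2)$.

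Set $\Psi(z)=\rho^{-2}\sum_l\gamma_l\Phi(f_{t_l,z})$. Since $z\mapsto f_{t,z}$ is affine, $\Psi$ has the stated form and number of terms. Finally,
$$\rho^{-2}\sum_l|\gamma_l|\le\rho^{-2}D\tau^2=\frac1{8\epsilon}.$$
This gives the bound on the coefficients. It also gives $|\Psi(z)-h(|z|^2)|\le1/8$ on $Q$, and hence the error bound. ■

### 4.2. Proof of Lemma 1

Passing to facets by Stokes' formula and by steepest descent is a known device (Barvinok, 1992; Huybrechs & Vandewalle, 2007). The point here is to make it uniform in the shape of the polytope, by always moving along a diameter.

**Proof.** Let $\mathcal E$ be the set of functions
$$E(z)=\exp(i\tau\,z\cdot z+\eta\cdot z+\eta_0),\qquad\eta\in\mathbb C^D,\ \eta_0\in\mathbb C,$$
where the dot product is bilinear. For a convex polytope $G\subset\mathbb R^D$ of any dimension $q$, define
$$I(G)=\sup\Big\{\Big|\int_GE\Big|:\ E\in\mathcal E,\ \max_G|E|\le1\Big\},$$
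with the integral taken against $q$-dimensional volume. Clearly $I(G)\le|G|$. By scaling, $|\int_GE|\le I(G)\max_G|E|$ for every $E\in\mathcal E$.

Put $\delta=\sqrt D/(3R)$, so that $4D/(\delta\sqrt\tau)=1/R$. Let $A_q=\kappa_q(\delta/2)^q$ be the volume of a ball of diameter $\delta$. We claim that every $q$-dimensional polytope $G$ with at most $k$ facets satisfies
$$I(G)\le R^{-m}|G|+k^mA_q.\tag{6}$$
Since $\kappa_D\le(2\pi e/D)^{D/2}$, we have $A_D\le R^{-D}$. So (6) implies the lemma.

We prove (6) by induction on $m$, for all $q$ at once. The case $m=0$ is trivial. If $\operatorname{diam}G<\delta$, which includes $q=0$, then $|G|\le A_q$ by the isodiametric inequality, and (6) holds.

Now let $m\ge1$ and $\operatorname{diam}G\ge\delta$. Let $v$ be a unit vector along a diameter, and take $E\in\mathcal E$ with $|E|\le1$ on $G$. With $\vartheta=e^{i\pi/4}$ and $t\in\mathbb R$, define
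$$E_t(z)=E(z+\vartheta tv)=E(z)\exp\big(t\Lambda(z)-\tau t^2\big),\qquad\Lambda(z)=\vartheta\,(2i\tau\,v\cdot z+\eta\cdot v).$$
Then $E_t\in\mathcal E$ and $\partial_tE_t=\vartheta\,\partial_vE_t$.

The function $\operatorname{Re}\Lambda(z)=-\sqrt2\,\tau\,v\cdot z+\text{const}$ is affine and is not constant on $G$. Cut $G$ into the two pieces
$$G_\pm=G\cap\{\pm\operatorname{Re}\Lambda\le0\},$$
and discard a piece if it is empty or has dimension less than $q$. On $G_\pm$ we have $|E_{\pm t}|\le e^{-\tau t^2}$ for $t\ge0$. Integration in $t$ and the divergence theorem give
$$\int_{G_\pm}E=\mp\vartheta\int_0^\infty\sum_S(v\cdot\nu_S)\int_SE_{\pm t}\;dt.$$
Here $S$ runs over the facets of $G_\pm$, and $\nu_S$ is the outer unit normal within the affine hull of $G$. Since $\int_0^\infty e^{-\tau t^2}dt\le\tau^{-1/2}$, we obtain
$$\Big|\int_GE\Big|\le\tau^{-1/2}\sum_\pm\sum_S|v\cdot\nu_S|\,I(S).\tag{7}$$

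Each piece has at most $k+1$ facets, and each of these facets has at most $k$ facets. So (7) has at most $4k$ terms, and the induction hypothesis applies to each of them. Let $\pi$ be the projection along $v$. Cauchy's projection formula and (5) give
$$\sum_\pm\sum_S|v\cdot\nu_S|\,|S|=\sum_\pm2|\pi G_\pm|\le\frac{4q|G|}\delta,\qquad A_{q-1}\le\frac{qA_q}\delta.$$
Therefore
$$\Big|\int_GE\Big|\le\frac{4q}{\delta\sqrt\tau}\Big(R^{-(m-1)}|G|+k^mA_q\Big)\le R^{-m}|G|+k^mA_q.$$
Taking the supremum over $E$ proves (6). ■

### 4.3. Proof of Theorem 1

**Proof.** Take $\tau=144DR^4$. The number $\epsilon$ of Lemma 3 is then that of the theorem, and we obtain a function $\Psi$. Put
$$k'=k+2D,\qquad m=\Big\lfloor\frac{D\log R}{\log(k'R)}\Big\rfloor,$$
so that $(k')^mR^{-D}\le R^{-m}$.

For a term $g=\sigma(\min_i\ell_i)$ of $\Psi$ and $t>0$, let $P_t=\{z\in Q:\ell_i(z)\ge t\text{ for all }i\}$. This set is either null or a polytope with at most $k'$ facets and volume at most 1. On $Q$ we have $g=\int_0^{\sup_Qg}\mathbf 1_{P_t}\,dt$. Lemma 1 therefore yields
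$$\Big|\int_Qg(z)e^{i\tau|z|^2}dz\Big|\le2R^{-m}\sup_Qg.$$
Summing over the terms of $\Psi$ gives
$$\frac34\le\Big|\int_Q\Psi(z)e^{i\tau|z|^2}dz\Big|\le\frac{V(\Phi)}{4\epsilon}R^{-m}.$$
Thus $V(\Phi)\ge3\epsilon R^m$, which implies the theorem. ■

### 4.4. Proof of Theorem 2

The proof combines the low-degree expansion of Varchenko and Gelfand (1987), polynomial smoothing of ridge functions in the spirit of Maiorov (1999), and a rank argument related to that of Daniely (2017).

**Proof.** Suppose that the error is smaller than $\mu_{D+1}^2R^{-16}$. Put $\tau=\pi R^7$ and $r=\lfloor D/20\rfloor$. Since $R\ge4\pi D$, Lemma 3 applies. It gives $\Psi$ with
$$J\le R^8\mathcal M\le R^{8+D/40}\le R^r,$$
where the last inequality uses $D\ge360$.

*Step 1: a ball that avoids intersections of high codimension.* To a term $g_j=\sigma(\min_i\ell_i)$, attach the zero sets of the nonconstant differences among $0,\ell_1,\dots,\ell_k$. These are at most $k^2$ hyperplanes. Consider all intersections of $r+1$ hyperplanes that belong to one term and have independent normals. There are at most $Jk^{2(r+1)}$ such flats.

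Let $\delta=R^{-2}$. The $\delta$-neighbourhood of one flat occupies at most the fraction
$$\frac{\kappa_{r+1}\kappa_{D-r-1}}{\kappa_D}(4\delta)^{r+1}\le(4D\delta)^{r+1}$$
of the ball $\{|z|\le\frac14\}$. Also $J(4Dk^2\delta)^{r+1}\le R^{-1}<1$. Hence some closed ball $U\subset\{|z|\le\frac12\}$, with centre $z_0$ and radius $\delta$, misses all these flats.

*Step 2: functions of few linear forms.* Fix a term. For each of its hyperplanes, let $H_i$ be the indicator of one open side.

Any $r+1$ of the hyperplanes miss some strict sign pattern on $U$. Otherwise, the image of $U$ under their defining affine functions would be a convex set meeting every open orthant of $\mathbb R^{r+1}$. It would contain $0$ in its interior. The normals would then be independent and $U$ would meet the intersection, contrary to Step 1.

The indicator of the missing pattern is a product of factors $H_i$ or $1-H_i$, and it vanishes almost everywhere on $U$. Expanding it expresses the product of these $r+1$ functions $H_i$ through shorter products. Since $g_j$ is affine on each sign pattern, repeated reduction gives
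$$g_j=\sum_{|S|\le r}\tilde\ell_S\prod_{i\in S}H_i\quad\text{a.e. on }U,$$
with affine functions $\tilde\ell_S$. There are at most $(k^2+1)^r\le R^r$ summands. Thus, almost everywhere on $U$, $\Psi$ is a sum of at most $R^{2r}$ bounded functions, each depending on at most $r+1$ linear forms.

*Step 3: smoothing.* For $x$ in the unit sphere $\mathbb S^D\subset\mathbb R^{D+1}$, let $x'$ denote its first $D$ coordinates. With $L=R^{11}$, define
$$Tg(x)=c\int_{\mathbb S^D}(1+x\cdot\xi)^Lg(z_0+\delta\xi')\,d\xi,$$
where $c$ is chosen so that $T1=1$ on the sphere.

Under this probability kernel, $|x-\xi|^2/4$ has the distribution $\mathrm{Beta}(D/2,L+D/2)$. So the mean of $|x-\xi|^2$ is at most $2D/L$. The function $e^{-i\tau|z|^2}$ is $\tau$-Lipschitz on $U$. Therefore
$$\big|T\Psi(x)-e^{-i\tau|z_0+\delta x'|^2}\big|\le\frac14+\tau\delta\sqrt{2D/L}=\frac14+\pi\sqrt{2D/R}\le\frac12.$$

Suppose that $g$ depends only on the projection onto a subspace $W\subset\mathbb R^D$. Then $Tg$ is a polynomial of degree at most $L$, invariant under the orthogonal group of $W^\perp\subset\mathbb R^{D+1}$. It is thus a polynomial in $P_Wx$ and $|P_{W^\perp}x|^2$, and on the sphere the latter equals $1-|P_Wx|^2$.

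We obtain a function $\tilde\Psi$ within $\frac12$ of $e^{-i\tau|z|^2}$ on $U$. It is a sum of at most $R^{2r}$ polynomials of degree at most $L$, each in at most $r+1$ linear forms.

*Step 4: rank.* For $\mathbf a,\mathbf a'\in\{0,\dots,R-1\}^D$, the point $z_{\mathbf a\mathbf a'}=z_0+R^{-4}(\mathbf a+\mathbf a')$ lies in $U$. Expand each polynomial in the monomials of its linear forms evaluated at $\mathbf a$. This shows that the matrix $[\tilde\Psi(z_{\mathbf a\mathbf a'})]$ has rank at most
$$R^{2r}(L+1)^{r+1}\le R^{14r+12}\le R^{D-1}.$$

The matrix $[\exp(-i\tau|z_{\mathbf a\mathbf a'}|^2)]$ equals $[e^{-2\pi i\,\mathbf a\cdot\mathbf a'/R}]$ up to unimodular factors on rows and columns. All its $R^D$ singular values are therefore $R^{D/2}$. Its squared Frobenius distance from the first matrix is at least $(R^D-R^{D-1})R^D$. The entrywise bound makes this squared distance at most $R^{2D}/4$, a contradiction. ■

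### 4.5. Proof of Theorem 3

We apply the piecewise linear interpolation of Liu et al. (2025) to the norms of blocks of coordinates. To stay within the form (1), we expand the hat function in truncated powers, as for box splines (de Boor, Höllig, & Riemenschneider, 1993).

**Proof.** Split $y=(y_1,\dots,y_{mr})$ into blocks $y^{(1)},\dots,y^{(m)}\in\mathbb R^r$. Let $\mathcal N$ be a maximal $1/N$-separated subset of the unit sphere of $\mathbb R^r$. Comparing volumes in a spherical shell gives $\#\mathcal N\le2r(1+2N)^{r-1}\le2r(3N)^{r-1}$. Define
$$u_l(f)=N\max_{\xi\in\mathcal N}\xi\cdot y^{(l)},\qquad l=1,\dots,m.$$
On $B$ we have $0\le u_l\le N$ and $N|y^{(l)}|-1\le u_l\le N|y^{(l)}|$.

For $\mathbf a\in\{0,\dots,N\}^m$, let $h(\mathbf a)=\phi(\min\{1,|\mathbf a|/N\}^2)$, where $|\mathbf a|$ is the Euclidean norm. Set
$$\Phi(f)=\int_0^1h\big(\lfloor u(f)+t\mathbf 1\rfloor\big)\,dt,$$
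with the floor taken coordinatewise.

Each coordinate of $\mathbf a=\lfloor u+t\mathbf 1\rfloor$ is within 2 of $N|y^{(l)}|$. Hence $|\mathbf a|/N$ is within $2\sqrt m/N$ of $|y|$. Together with $0\le\|f\|^2-|y|^2\le\mu_{mr+1}^2$, this gives the error bound.

It remains to write $\Phi$ as a network. Let $\Gamma_+(w)=\sigma(\min_lw_l)$ for $w\in\mathbb R^m$. By inclusion–exclusion,
$$\mathbf 1\{\lfloor u+t\mathbf 1\rfloor=\mathbf a\}=\sum_{\mathbf e\in\{0,1\}^m}(-1)^{m-\sum_l\mathbf e_l}\,\mathbf 1\Big\{t<\min_l(\mathbf a+\mathbf e-u)_l\Big\}.$$
Since $\int_0^1\mathbf 1\{t<x\}\,dt=\sigma(x)-\sigma(x-1)$, we get
$$\Phi=\sum_{\mathbf a,\mathbf e}(-1)^{m-\sum_l\mathbf e_l}h(\mathbf a)\Big[\Gamma_+(\mathbf a+\mathbf e-u)-\Gamma_+(\mathbf a+\mathbf e-\mathbf 1-u)\Big].$$
There are $\mathcal M=2^{m+1}(N+1)^m\le2(4N)^m$ terms, each bounded by $N+1$ on $B$. So $V(\Phi)\le(4N)^{m+1}$.

Each term is a multiple of
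$$\Gamma_+(\mathbf c-u)=\sigma\Big(\min_{l\le m,\ \xi\in\mathcal N}\big(\mathbf c_l-N\xi\cdot y^{(l)}\big)\Big).$$
The minimum involves at most $n:=2mr(3N)^{r-1}$ affine functions. Each has at most $r$ nonzero weights and is bounded by $3N$ on $B$.

Use this $n$ in Definition 1. Divide the affine functions by $3N$, multiply the outer coefficients by $3N$, and fill the unused rows with zero weights and bias 1. This changes neither $\Phi$ on $B$ nor its mass. We have $2n\ge mr$ and $rn\le8n^2$, so the result is a Fourier Functional Network. Its width is at most $6n^2$, and its size is at most $6C_0n^2\mathcal M$. ■

### 4.6. Proof of Theorem 4

**Proof.** Write $s=\log M$, and let $M$ be large.

For the first bound, apply Theorem 1 with $R=e$ and $D=\lceil2(\beta+1)s^2\rceil$. Lemma 2 gives $\epsilon\ge cs^{-2\alpha-8}$. Since $k\le M$, we have $\log((k+2D)R)\le2s$. An error of at most $\epsilon$ would therefore force $V(\Phi)\ge\epsilon e^{-1}M^{\beta+1}>M^\beta$.

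For the second bound, apply Theorem 2 with $D=\lceil40s\rceil$ and $R=320Dk^2$. This is allowed because $\mathcal M^{40/D}\le e$. Lemma 2 then gives the stated estimate.

For the upper bound, fix $p'\in(p^*,p)$, and apply Theorem 3 with
$$N=\lceil s^{1+4/p}\rceil,\qquad m=r=\Big\lfloor\frac s{4\log(4N)}\Big\rfloor\asymp\frac s{\log s}.$$
The size and mass are at most $Cs^4M^{3/4}\le M$. By Lemma 2,
$$\mu_{mr+1}^2+4\sqrt m/N\le Cm^{-4/p'}+4s^{-4/p}\le C's^{-4/p}.$$
None of the constants depends on $d$. ■

### 4.7. Proof of Theorem 5

**Proof.** Write $s=\log M$, $s'=\log K$ and
$$D_*=\max\big\{s^{1/(p+1)},(ss')^{1/(2p+1)}\big\}.$$
The right side of (4) is $D_*^p$. Uniformly in $K$, we have $D_*\to\infty$ and $D_*^p=o(s)$. Also
$$\max\{s/D_*^p,\ ss'/D_*^{2p}\}=D_*.\tag{8}$$

*Lower bound on the error.* Apply Theorem 1 with $D=\lceil3(\beta+1)D_*\rceil$ and $R=\exp(D^p)$. By Lemma 2,
$$\epsilon/R\ge\exp(-CD_*^p)>1/M.$$
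For $k\le K$ and large $M$, we have $\log((k+2D)R)\le s'+2D^p$. Hence
$$\frac{D\log^2R}{\log((k+2D)R)}\ge\frac13\min\Big\{\frac{D^{2p+1}}{s'},\,D^{p+1}\Big\}\ge(\beta+1)s.$$
An error of at most $\epsilon$ would force $V(\Phi)>M^\beta$. Thus $E_\beta(F_*;M,K)\ge\exp(-CD_*^p)$.

*Unrestricted mass.* Suppose that $s'\le s^{p/(p+1)}$. Then $D_*=s^{1/(p+1)}$. Apply Theorem 2 with $D=\lceil D_*\rceil$ and the least admissible $R$. We have $\log R=O(\log D+s'+s/D)=O(D_*^p)$, so the same lower bound holds for $\beta=\infty$.

*Upper bound on the error.* Apply Theorem 3 with
$$N=\lceil\exp(D_*^p)\rceil,\qquad L=\log(4N),\qquad m=\Big\lfloor\frac s{4L}\Big\rfloor,\qquad r=1+\Big\lfloor\frac{s'}{8L}\Big\rfloor.$$
For large $M$ we have $D_*^p\le L\le2D_*^p$, and (8) gives $D_*/256\le mr\le D_*$. The size and mass are at most
$$CD_*^2\exp(s/4+2L+s'/4)\le M.$$

If $r=1$, the width is at most $24m^2\le s^2\le K$. If $r\ge2$, then $s'\ge8D_*^p$, and the width is at most $24D_*^2K^{1/4}\le K$. By Lemma 2, the error is at most $\exp(-c\lambda D_*^p)$. ■

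### 4.8. Proof of Corollary 1

**Proof.** The proofs of Theorems 1 and 3 apply to sums of the form (1) on any ellipsoid (3) with $\mu_1=1$. We use them with $\mu_j=1$ for $j\le D+1$, and with all further coordinates and semi-axes equal to zero. Write $L=\log(1/\epsilon)\ge5\log D$.

For the upper bound, take $m=r=\lceil\sqrt{D+1}\rceil$ and $N=\lceil4\sqrt m/\epsilon\rceil$ in Theorem 3. The identity
$$\sigma(\min_i\ell_i)=\max\{0,-\ell_1,\dots,-\ell_k\}-\max_i(-\ell_i)$$
turns the result into a maxout network with parameters of magnitude $O(N)$. Thus $\log S(D,\epsilon)=O(\sqrt D\,L)$.

For the lower bound, the affine functions of an admissible network are bounded by $A=S(\sqrt{D+1}+1)$ on the ball. There we have
$$\max_i\ell_i=\sigma(A)-\sigma\big(\min_i(A-\ell_i)\big).$$
The network therefore has the form (1), with $k\le S$ and mass at most $3S^2A$.

Define $R$ by $\epsilon=(576D^2R^4)^{-2}$. For large $D$, we have $L/50\le\log R\le L/8$. Theorem 1 then gives
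$$(3\log S+2L)(\log S+L)\ge DL^2/2500.$$
Hence $\log S\ge c\sqrt D\,L$ for large $D$. ■

## Appendix

### A.1. Proof of Lemma 2

**Proof.** In the polynomial case, the frequencies $(h_1,0,\dots,0)$ with $0\le h_1\le j$ have weight at most $j^\alpha/a_1$. This gives the lower bound. For $p>p^*$,
$$j\mu_j^p\le\sum_i\mu_i^p=2\prod_{l\le d}\Big(1+2a_l^{p/2}\sum_{\nu\ge1}\nu^{-\alpha p/2}\Big).$$
The product is bounded independently of $d$, because $\alpha p/2>1$ and $p/2>s_a$.

In the exponential case, consider the set $\{h:\sum_l|h_l|^{b_l}/a_l\le t\}$. It contains the box $|h_l|\le(a_lt/d)^{1/b_l}$ and is contained in the box $|h_l|\le(a_lt)^{1/b_l}$. Its cardinality is therefore of order $t^{1/p}$ for $t\ge1$. Inverting this relation, and noting that $\mu_3<1$, proves the claim. ■

### A.2. Proof of Proposition 1

**Proof.** Let $q$ be the piecewise linear interpolant of $t^2$ on $[-1,1]$ with spacing $1/D$. Then $|q(t)-t^2|\le1/(4D^2)$. The function $q$ is a combination of the $2D$ functions $\sigma(\pm t-l/D)$, $0\le l<D$, with coefficients at most $2/D$.

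Set $\Phi(f)=\frac14-\sum_{j\le D}q(y_j)$. Take $n=D$ in Definition 1, and fill the unused rows with zero weights and bias 1. Then $\Phi$ is a Fourier Functional Network on $B$, of size $O(D^4)$ and mass $O(D)$. Moreover,
$$\|F_*-\sigma(\Phi)\|_B\le\mu_{D+1}^2+\frac1{4D}.$$
Since $\sum_j\mu_j^2<\infty$, the right side is $O(1/D)$. Choosing $D$ to be a small multiple of $M^{1/4}$ completes the proof. ■
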